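# Interval Consensus with Arbitrary Weights and Incompatible Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interval consensus, each of $n$ agents clips its state to a private interval before passing it to its neighbors. Fontan, Shi, Hu and Altafini proved that the agents agree on a common point of the intervals if such a point exists and the graph is fixed and strongly connected. We describe the asymptotic behavior with all three hypotheses removed. The weights are arbitrary nonnegative locally integrable functions of time, and the constraints are compact intervals or, more generally, compact strictly convex sets in $\mathbb R^d$. The weights single out at most $n$ groups of agents. For each group with compatible constraints, a trajectory selects one point satisfying them, and the limiting distance between two trajectories equals the largest distance between their corresponding points. This gives necessary and sufficient conditions for interval consensus and for forgetting of the initial state. For intervals, forgetting reduces to at most $n$ linear stability tests, and we prove two bounds on its speed. The first, for an empty intersection, has the best constant that is independent of the intervals. The second is of order $1/N$ after $N$ time windows in which conflicting intervals interact, and this order is attained. The classification and both bounds also hold in discrete time.

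## 1 Introduction

In a consensus protocol, agents move toward the values they receive from their neighbors. A linear protocol gives an agent no way to exclude outcomes that it finds unacceptable. The usual remedy is to project states onto private convex sets [2], an approach that has been extended to unbalanced networks [3] and to paracontractions [4].

Fontan, Shi, Hu and Altafini [1] proposed a softer mechanism, in which states move freely and only the transmitted values are clipped. Their main theorem concerns a fixed, strongly connected digraph and intervals with a common point, and states that all agents converge to one such point. For pairwise disjoint intervals they conjectured that there is a unique, globally attractive equilibrium.

Related results follow two lines. The first allows the network to change and keeps the constraints compatible. It includes interval consensus on random networks [5] and the theory of averaging inequalities [6, 7], which treats constrained consensus under uniform connectivity or reciprocity. The second allows incompatible constraints on a fixed, strongly connected graph. Qin, Ma, Yi and Wang [8] proved uniqueness of the equilibrium in their study of second-order agents. Su, Wang and Gao [9] proved convergence to a unique asymptotically stable equilibrium, also for signed graphs; see [10] for more general transmission functions. The conjecture of [1] is therefore settled, and we do not claim it as new.

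In both lines a constant solution is available for comparison. When the network changes and the constraints conflict, there is generally none, and the states may move forever. The question then becomes how much of the initial state the network remembers.

We answer this question for all nonnegative locally integrable weights and all compact strictly convex constraints, which on the line means all compact intervals. No connectivity, balance, dwell time or common point is assumed. Theorem 1 gives a complete set of asymptotic invariants of a trajectory and an exact formula for the limiting distance between two trajectories. The main theorem of [1] and the unsigned convergence result of [9] are special cases. To our knowledge, the classification, the criterion for forgetting and the rate bounds are new even for $d=1$.

The proofs use the classical decomposition of nonhomogeneous Markov chains due to Kolmogorov and Blackwell [11, 12]. Bolouki and Malhamé applied this theory, in Sonin's form, to linear consensus [13], and Nedić and Liu used absolute probability sequences for compatible constraints [3]. Our additional observation is that two trajectories can stay apart only if the total clipping along a suitable random path is finite. This forces the constraints met infinitely often on that path to have a common point.

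## 2 Problem Definition

### 2.1 The Model

Let $V=\{1,\dots,n\}$ with $n\ge2$. The weights $a_{ij}:[0,\infty)\to[0,\infty)$ are locally integrable, with $a_{ii}=0$, and we write $a_i=\sum_j a_{ij}$.

Agent $j$ has a nonempty compact convex set $\mathcal I_j\subset\mathbb R^d$. We assume that it is *strictly convex*: the midpoint of two distinct points of $\mathcal I_j$ is an interior point. Let $\psi_j$ be the Euclidean projection onto $\mathcal I_j$. For $d=1$ the admissible sets are the intervals $[p_j,q_j]$ with $p_j\le q_j$, and $\psi_j$ is the saturation of [1]. The dynamics are

$$
\dot x_i(t)=\sum_{j}a_{ij}(t)\big(\psi_j(x_j(t))-x_i(t)\big),\qquad i\in V. \tag{1}
$$

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Since projections are 1-Lipschitz, a state prescribed at any time determines a unique solution on all of $[0,\infty)$.

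We write $\|x\|=\max_i|x_i|$ and use the maximum row sum norm for matrices. The intersection of an empty family of sets is $\mathbb R^d$.

**Definition 1.** The network *reaches interval consensus* if, along every solution, all $x_i(t)$ tend to the same point of $\mathcal J:=\bigcap_{j\in V}\mathcal I_j$. It *forgets its initial state* if $\|x(t)-y(t)\|\to0$ for all solutions $x,y$.

### 2.2 Examples

- *Negotiation without a feasible deal.* The parties have incompatible price ranges and meet on an irregular schedule. Forgetting means that their opening positions have no lasting effect.
- *Rendezvous with limited ranges.* Each robot announces the point of its operating disc nearest to its current estimate. Links come and go, and no robot knows whether the discs intersect.

### 2.3 Paper Outline

Section 3 collects the linear and probabilistic tools. Section 4 classifies the solutions of (1), and Section 5 gives rates for intervals. Section 6 treats discrete time. Section 7 illustrates the criteria and their limits.

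## 3 Background Material

### 3.1 Comparison

Variation of constants gives, for $s\le t$,

$$
x_i(t)=e^{-\int_s^t a_i}x_i(s)+\sum_j\int_s^t e^{-\int_v^t a_i}\,a_{ij}(v)\,\psi_j(x_j(v))\,dv. \tag{2}
$$

The right side is an average. Hence a closed convex set containing all $\mathcal I_j$ and all $x_i(s)$ contains all later states, and solutions are bounded.

If $\dot z_i=\sum_j a_{ij}(\zeta_j-z_i)$ and $\varphi:\mathbb R^d\to\mathbb R$ is convex, the subgradient inequality gives

$$
\tfrac{d}{dt}\varphi(z_i)\le\sum_j a_{ij}\big(\varphi(\zeta_j)-\varphi(z_i)\big). \tag{3}
$$

For $S\subseteq V$, let $\Phi_S(t,s)$ be the transition matrix of

$$
\dot f_i=\sum_{j\in S}a_{ij}f_j-a_if_i,\qquad i\in V. \tag{4}
$$

This is linear consensus in which the agents outside $S$ transmit zero. The matrix $\Phi:=\Phi_V$ is stochastic, and $0\le\Phi_S\le\Phi$ entrywise. If (4) holds with $\le$ in place of equality, then $f(t)\le\Phi_S(t,s)f(s)$.

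For two solutions of (1), inequality (3) shows that the distances $f_i=|x_i-y_i|$ satisfy $f(t)\le\Phi(t,s)f(s)$. In particular, $\|x(t)-y(t)\|$ is nonincreasing.

### 3.2 The Backward Walk

Under $\mathbb P_{i,t}$, a walk starts at $X_t=i$ and runs toward time $0$, jumping from $m$ to $j$ at rate $a_{mj}(v)$. We call such a jump an *arrival* at $j$ at time $v$, and set $X_v=j$. Bounded time intervals contain finitely many arrivals. The Kolmogorov equations give $\mathbb P_{i,t}(X_s=j)=\Phi_{ij}(t,s)$ and

$$
(\Phi_S(t,s)\mathbf 1)_i=\mathbb P_{i,t}\big(\text{all arrivals during }[s,t)\text{ are in }S\big). \tag{5}
$$

Let $\mathcal F_u=\sigma(X_v:v\ge u)$. We write $f[u]$ for $f_{X_u}(u)$ and $\sum'$ for a sum over arrival times.

Suppose that $f$ is bounded and locally absolutely continuous, $g$ is bounded and continuous, and

$$
\dot f_i\le\sum_j a_{ij}(f_j+g_j-f_i),\qquad i\in V. \tag{6}
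$$

By Dynkin's formula and the compensation formula for jumps,

$$
f[u]+{\sum_{u\le v<t}}'g[v] \tag{7}
$$

is a submartingale as $u$ decreases from $t$.

### 3.3 Sources

An *absolute probability function* is a family of probability vectors $\pi(t)$, $t\ge0$, such that $\pi(s)^\top=\pi(t)^\top\Phi(t,s)$ for $s\le t$. By Kolmogorov's extension theorem, it defines a law for the backward walk on all of $[0,\infty)$, under which $X_t$ has distribution $\pi(t)$.

The next lemma is classical [11, 12, 13]. We prove it in the form needed here.

**Lemma 1.** The absolute probability functions form a polytope with vertices $\pi^1,\dots,\pi^r$, where $1\le r\le n$. The corresponding laws $\mathbb P^1,\dots,\mathbb P^r$ have the following properties.

(a) The tail field $\bigcap_u\mathcal F_u$ is trivial under each $\mathbb P^k$.

(b) There are partitions $V=V_1(t)\cup\dots\cup V_r(t)$, with empty parts allowed, such that $\mathbb P^k(X_t\in V_k(t))\to1$.

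(c) If $0\le f(t)\le\Phi(t,s)f(s)$ whenever $t\ge s\ge s_0$, then
$$\lim_{t\to\infty}\max_if_i(t)=\max_k\lim_{t\to\infty}\pi^k(t)^\top f(t).$$

*Proof.* Every sequence $t_l\to\infty$ has a subsequence along which $\Phi(t_l,s)$ converges for all integers $s\ge0$, and hence for all $s\ge0$. Each row of the limit is an absolute probability function. Fix one such subsequence. Any $\pi$ satisfies $\pi(s)^\top=\pi(t_l)^\top\Phi(t_l,s)$. Taking a limit point of $\pi(t_l)$ shows that $\pi$ is a convex combination of these $n$ rows. This proves the first assertion.

(a) Suppose that a tail event $A$ has $0<\mathbb P^k(A)<1$. By the Markov property, conditioning on $A$ or on its complement preserves the transition rule. So the marginals of both conditional laws are absolute probability functions, and by extremality both equal $\pi^k$. Then $\mathbb P^k(\cdot\mid A)=\mathbb P^k$, a contradiction.

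(b) Two absolute probability functions that differ at one time differ at all later times. Choose $s$ such that the $\pi^k(s)$ are distinct. Row $X_t$ of $\Phi(t,s)$ is the conditional law of $X_s$ given $\mathcal F_t$. By (a) and backward martingale convergence, it tends to $\pi^k(s)$ in $\mathbb P^k$-probability. Assign $i$ to $V_k(t)$ when $\pi^k(s)$ is nearest to row $i$ of $\Phi(t,s)$, breaking ties arbitrarily.

(c) The limits exist by monotonicity, and the inequality $\ge$ is clear. By the first paragraph, every limit point of a row of $\Phi(t,s)$, as $t\to\infty$, is a convex combination of the $\pi^k(s)$. Thus $\lim_t\max_if_i(t)\le\max_k\pi^k(s)^\top f(s)$. Let $s\to\infty$. $\square$

We call $\pi^1,\dots,\pi^r$ the *sources* of the network.

## 4 Arbitrary Intersection: Classification of Solutions

By Lemma 1(a), the event that a given node has infinitely many arrivals has $\mathbb P^k$-probability zero or one. Define

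$$
R_k=\{j:\ \mathbb P^k(\text{infinitely many arrivals at }j)=1\},\qquad
\mathcal J_k=\bigcap_{j\in R_k}\mathcal I_j,
$$

and let $K=\{k:\mathcal J_k\ne\emptyset\}$. The groups $R_k$ depend only on the weights. By strict convexity, a nonempty $\mathcal J_k$ is a single point or has nonempty interior. Its relative interior $\operatorname{ri}\mathcal J_k$ is accordingly that point or that interior.

**Theorem 1.** For all weights and constraints as in Section 2.1, the following statements hold.

(i) For every solution $x$ and every $k\in K$, there is $c_k(x)\in\mathcal J_k$ such that
$$\lim_{t\to\infty}\sum_i\pi_i^k(t)\,|x_i(t)-c_k(x)|=0.$$

(ii) Any two solutions satisfy
$$\lim_{t\to\infty}\|x(t)-y(t)\|=\max_{k\in K}|c_k(x)-c_k(y)|,$$
where the maximum is zero if $K=\emptyset$.

(iii) Every element of $\prod_{k\in K}\operatorname{ri}\mathcal J_k$ equals $c(x):=(c_k(x))_{k\in K}$ for some solution $x$.

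Thus a source with compatible constraints retains one point of $\mathcal J_k$ from the initial state, and a source with incompatible constraints retains nothing. This yields exact criteria for both properties in Definition 1.

**Theorem 2.** Under the same assumptions, the following statements hold.

(i) The network reaches interval consensus if and only if $\mathcal J_1=\dots=\mathcal J_r=\mathcal J\neq\emptyset$ and, in addition, $r=1$ or $\mathcal J$ is a single point.

(ii) These conditions are equivalent:

- (a) the network forgets its initial state;
- (b) every $\mathcal J_k$ has at most one point;
- (c) $\lim_{t\to\infty}\Phi_S(t,s)=0$ for every $s\ge0$ and every $S\subseteq V$ such that $\bigcap_{j\in S}\mathcal I_j$ has more than one point.

For $d=1$, it suffices to check (c) on the sets $S_m=\{j:p_j\le p_m<q_j\}$, $m\in V$.

A *root component* of a fixed digraph is a strongly connected component whose agents listen to no agent outside it.

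**Theorem 3.** If the weights are $T$-periodic, every solution of (1) approaches a $T$-periodic solution. If they are constant, every solution converges to an equilibrium, and $c$ is an isometry from the set of equilibria onto $\prod_{k\in K}\mathcal J_k$ with the maximum metric. In the constant case the sources correspond to the root components, and $R_k$ is the $k$th root component, except that $R_k=\emptyset$ if that component is a single node.

For a fixed strongly connected graph, $r=1$ and $R_1=V$. If $\mathcal J\ne\emptyset$, Theorem 2(i) gives Theorem 1 of [1]. If $\mathcal J=\emptyset$, the product in Theorem 3 has no factors and is a single point, so there is a unique globally attractive equilibrium, as in [9].

### 4.1 Proof of Theorem 1

We need two lemmas. The first adapts the stopping argument of Robbins and Siegmund [14] to reversed time.

**Lemma 2.** Fix $k$, and let $f,g$ be as in (6). Suppose that $\sum'_v g[v]^+<\infty$ $\mathbb P^k$-almost surely. Then, almost surely, $\sum'_v|g[v]|<\infty$ and $f[t]$ converges to a deterministic constant as $t\to\infty$.

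*Proof.* Let $G_u=\sum'_{v\ge u}g[v]^+$. It is $\mathcal F_u$-measurable and tends to zero as $u\to\infty$. Let $\tau$ be the largest $u\ge0$ with $G_u>1$, or zero if there is none. Then $\tau$ is a finite stopping time for the decreasing clock, and $G_\tau\le1+\sup|g|$. Hence

$$Y_u=f[u\vee\tau]+G_{u\vee\tau}$$

is bounded and adapted.

Let $u\le t$. On the event $\{\tau\ge t\}\in\mathcal F_t$ we have $Y_u=Y_t$. On its complement we apply optional stopping to (7). Together these give

$$
\mathbb E^k(Y_u-Y_t\mid\mathcal F_t)\ge
\mathbb E^k\Big({\sum_{u\vee\tau\le v<t}}'g[v]^-\ \Big|\ \mathcal F_t\Big)\ge0. \tag{8}
$$

Thus $Y$ is a bounded backward submartingale, and it converges almost surely as $u\to\infty$. So does $f[u]$, which equals $Y_u-G_u$ for $u>\tau$. The limit is constant by Lemma 1(a).

Taking expectations in (8) with $u=0$ and letting $t\to\infty$ gives $\mathbb E^k\sum'_{v\ge\tau}g[v]^-<\infty$. Only finitely many arrivals lie in $[0,\tau)$, so the full sum is finite almost surely. $\square$

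The second lemma bounds the clipping of two points by the distance they lose, provided that their images stay apart.

**Lemma 3.** For each $\delta>0$ there is $C$ such that, for all $j$, the inequality $|\psi_j(\xi)-\psi_j(\eta)|\ge\delta$ implies

$$
|\xi-\psi_j(\xi)|+|\eta-\psi_j(\eta)|\le C\big(|\xi-\eta|-|\psi_j(\xi)-\psi_j(\eta)|\big).
$$

For $d=1$, equality holds with $C=1$ whenever $\psi_j(\xi)\ne\psi_j(\eta)$.

*Proof.* Write $\bar\xi=\psi_j(\xi)$ and $\bar\eta=\psi_j(\eta)$. By compactness and strict convexity, $\mathcal I_j$ contains a closed ball about $(\bar\xi+\bar\eta)/2$ whose radius $\rho>0$ depends only on $\delta$ and the sets. We have $\langle\xi-\bar\xi,w-\bar\xi\rangle\le0$ for every $w\in\mathcal I_j$. Maximizing over $w$ in the ball gives

$$2\rho|\xi-\bar\xi|\le\langle\xi-\bar\xi,\bar\xi-\bar\eta\rangle.$$

Adding the corresponding inequality for $\eta$, we obtain

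$$
2\rho\big(|\xi-\bar\xi|+|\eta-\bar\eta|\big)
\le\langle\xi-\eta,\bar\xi-\bar\eta\rangle-|\bar\xi-\bar\eta|^2
\le|\bar\xi-\bar\eta|\big(|\xi-\eta|-|\bar\xi-\bar\eta|\big).
$$

So $C=\max_j\operatorname{diam}\mathcal I_j/(2\rho)$ works. For $d=1$, if $\bar\xi>\bar\eta$, then $\xi\ge\bar\xi>\bar\eta\ge\eta$, which gives the equality. $\square$

The proof of the theorem has four steps. In the first two, $k$ is arbitrary and probabilities refer to $\mathbb P^k$.

**Step 1. Finite total clipping forces convergence to a point of $\mathcal J_k$.** Put $\alpha_j=\psi_j(x_j)-x_j$, and suppose that $\sum'_v|\alpha[v]|<\infty$ almost surely. Each Euclidean coordinate of the pair $(x,\alpha)$ satisfies (6) with equality. By Lemma 2, $x[t]$ converges almost surely to a constant.

For $j\in R_k$, along the infinitely many arrivals at $j$, the points $x[v]+\alpha[v]\in\mathcal I_j$ tend to the same constant. The constant therefore belongs to $\mathcal J_k$.

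**Step 2. A dichotomy.** Let $y$ be either a solution of (1) or a constant function $y_i\equiv b$ with $b\in\mathcal J_k$. The latter need not solve (1). Put $\zeta_j=\psi_j(y_j)$ in the first case and $\zeta_j=b$ in the second. In both cases $\dot y_i=\sum_ja_{ij}(\zeta_j-y_i)$, and $\zeta_j=\psi_j(y_j)$ for $j\in R_k$. Define

$$f_j=|x_j-y_j|,\qquad g_j=|\psi_j(x_j)-\zeta_j|-f_j.$$

By (3), these functions satisfy (6). We have $g_j\le0$ for $j\in R_k$, and there are almost surely only finitely many arrivals outside $R_k$. Lemma 2 therefore gives $\sum'_v|g[v]|<\infty$ and $f[t]\to\delta$ almost surely, for a constant $\delta\ge0$.

Suppose that $\delta>0$. Then all but finitely many arrivals are in $R_k$ and satisfy $f[v]+g[v]\ge\delta/2$. At these arrivals, Lemma 3 gives $|\alpha[v]|\le C|g[v]|$, so Step 1 applies. We have shown that

$$
\delta=0\quad\text{or}\quad x[t]\text{ converges almost surely to a constant in }\mathcal J_k. \tag{9}
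$$

**Step 3. Proof of (i) and (ii).** For $k\in K$, take $y_i\equiv b\in\mathcal J_k$. Under either alternative in (9), $x[t]$ converges almost surely to a constant $c_k(x)\in\mathcal J_k$. Bounded convergence gives (i).

Now let $y$ be a solution. By bounded convergence, $\pi^k(t)^\top f(t)\to\delta$. If $k\in K$, then $\delta=|c_k(x)-c_k(y)|$. If $k\notin K$, the second alternative in (9) is impossible, so $\delta=0$. Lemma 1(c) gives (ii).

**Step 4. Proof of (iii).** Assume $K\ne\emptyset$, and let $c^*\in\prod_{k\in K}\operatorname{ri}\mathcal J_k$. Put $B_k=\mathcal J_k$ if $\mathcal J_k$ is a point. Otherwise let $B_k$ be the closed ball of radius $\epsilon$ about $c_k^*$, where $\epsilon>0$ is so small that $B_k\subseteq\mathcal J_k$ for all such $k$. Let $D$ be the diameter of a closed ball containing the origin, all $B_k$ and all $\mathcal I_j$.

Fix a time $s$. For $b\in B:=\prod_{k\in K}B_k$, let $x^b$ be the solution with $x_i^b(s)=b_k$ for $i\in V_k(s)$, $k\in K$, and $x_i^b(s)=0$ for all other $i$.

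For $k\in K$, put $f_i=|x_i^b-b_k|$. The distance $|\psi_j(x_j^b)-b_k|$ is at most $f_j$ if $j\in R_k$, and at most $D$ otherwise. By (3), $f-D\mathbf1$ satisfies (4) with $S=R_k$ and with $\le$ in place of equality. Hence

$$f(t)\le\Phi(t,s)f(s)+D\big(\mathbf1-\Phi_{R_k}(t,s)\mathbf1\big).$$

Multiplying by $\pi^k(t)^\top$, using (5) and letting $t\to\infty$, we get

$$
|c_k(x^b)-b_k|\le D\,\mathbb P^k(X_s\notin V_k(s))
+D\,\mathbb P^k\big(\text{some arrival during }[s,\infty)\text{ is outside }R_k\big).
$$

For large $s$, the right side is at most $\epsilon$ for all $k\in K$, independently of $b$. The map $b\mapsto c^*+b-c(x^b)$ then sends $B$ into itself, since $c_k(x^b)=b_k$ in the coordinates where $\mathcal J_k$ is a point. It is continuous by (ii) and the monotonicity of distances. Brouwer's theorem gives a fixed point, and at that point $c(x^b)=c^*$. $\square$

### 4.2 Proof of Theorem 2

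(i) Under the stated conditions, all $c_k(x)$ equal one point $b\in\mathcal J$. The constant $y_i\equiv b$ solves (1), and Theorem 1(ii) gives $\|x(t)-y\|\to0$.

Conversely, interval consensus implies that $\mathcal J\ne\emptyset$ and that $c_1(x)=\dots=c_r(x)\in\mathcal J$ for every solution. By Theorem 1(iii), $\operatorname{ri}\mathcal J_k\subseteq\mathcal J\subseteq\mathcal J_k$. Taking closures gives $\mathcal J_k=\mathcal J$. If $r\ge2$ and $\mathcal J$ had more than one point, Theorem 1(iii) would give a solution with $c_1(x)\ne c_2(x)$.

(ii) Parts (ii) and (iii) of Theorem 1 show that (a) and (b) are equivalent. Applying Lemma 1(c) and (5) to $f(t)=\Phi_S(t,s)\mathbf1$ gives

$$
\lim_{t\to\infty}\|\Phi_S(t,s)\|=\max_k\mathbb P^k\big(\text{all arrivals during }[s,\infty)\text{ are in }S\big). \tag{10}
$$

The $k$th probability is zero if $R_k\not\subseteq S$. If $R_k\subseteq S$, it tends to one as $s\to\infty$. So the limit in (10) vanishes for all $s$ exactly when $S$ contains no $R_k$. This proves that (b) and (c) are equivalent.

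For $d=1$, the intervals indexed by $S_m$ share more than one point. Any nonempty $S$ with this property is contained in $S_m$, where $m$ maximizes $p_j$ over $S$. The empty set is contained in every $S_m$. Hence these $n$ sets suffice. $\square$

### 4.3 Proof of Theorem 3

Let the weights be $T$-periodic. The stochastic matrix $P=\Phi(s+T,s)$ has a positive diagonal, so its powers converge. Every absolute probability function satisfies

$$\pi(s+T)^\top=\pi(s+(m+1)T)^\top P^m\qquad\text{for all }m\ge0.$$

Since $P^{m+1}-P^m\to0$, it follows that $\pi(s+T)^\top=\pi(s+T)^\top P=\pi(s)^\top$.

Consequently $x$ and the solution $x(\cdot+T)$ have the same invariants, and Theorem 1(ii) gives $x(t+T)-x(t)\to0$. A limit point of the bounded sequence $x(mT)$ is thus fixed by the period map, so it is the initial state of a periodic solution $y$. The function $\|x(t)-y(t)\|$ is nonincreasing and has lower limit zero. Hence it tends to zero.

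For constant weights, this argument applies to every period. The periodic limit satisfies $y(t+T')-y(t)\to0$ for every $T'>0$, so it is constant. The absolute probability functions are also constant, and are therefore the stationary distributions of the walk. The extreme ones correspond to its closed classes, which are the root components. In a closed class with at least two nodes, every node has infinitely many arrivals. In a one-node class there are no arrivals.

Theorem 1(ii) shows that $c$ is an isometry on equilibria. Given $b\in\prod_{k\in K}\mathcal J_k$, start the agents of the $k$th root component at $b_k$ for each $k\in K$. They remain there, so the limiting equilibrium has invariant $b$. $\square$

## 5 Conflicting Intervals: Rates of Forgetting

In this section $d=1$. As in [1], put $p_*=\max_jp_j$ and $q_*=\min_jq_j$. Define

$$h(t,s)=\max_{m\in V}\|\Phi_{V\setminus\{m\}}(t,s)\|.$$

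By (5), this is the largest probability that the walk has no arrival at a prescribed node during $[s,t)$.

**Theorem 4.** Suppose that $q_*\le p_*$, that is, $\mathcal J$ has at most one point. Then $[q_*,p_*]^n$ is positively invariant. If a solution $y$ has $y(s)$ in this cube, every solution $x$ satisfies

$$\|x(t)-y(t)\|\le h(t,s)\,\|x(s)-y(s)\|,\qquad t\ge s.$$

For any given weights and times $s\le t$, no smaller factor is valid for all interval families with empty intersection.

For a fixed strongly connected graph, the unique equilibrium lies in the cube and can be taken as $y$. Let $T_*$ be the largest mean time until an arrival at a prescribed node. Markov's inequality and the Markov property then give the global exponential bound $h(t,0)\le2^{-\lfloor t/(2T_*)\rfloor}$.

A network may forget its initial state although $h(t,s)$ does not tend to zero. The next result covers this case too.

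**Definition 2.** A time interval $[s,t]$ is a *conflict window* if, for every $i$, the following event has $\mathbb P_{i,t}$-probability at least $1/2$: the intervals of the nodes at which the walk arrives during $[s,t)$ have at most one common point.

By (5), this holds whenever $\sum_m\|\Phi_{S_m}(t,s)\|\le1/2$. Theorem 2 therefore shows that every network that forgets its initial state has infinitely many consecutive conflict windows.

**Theorem 5.** Let $x,y$ be solutions, and let all $\mathcal I_j$, $x_i(s)$ and $y_i(s)$ lie in an interval of length $D>0$. Let $\gamma$ be the least value of $p_l-q_j$ over pairs of intervals of positive length with $q_j\le p_l$, and put $\gamma=D$ if there is no such pair. If $[s,t]$ consists of $N\ge1$ consecutive conflict windows, then

$$\|x(t)-y(t)\|\le\frac{116\,nD}{N}. \tag{11}$$

If $\gamma>0$, then also

$$\|x(t)-y(t)\|\le(3/4)^{\lfloor N/N_0\rfloor}\|x(s)-y(s)\|,\qquad N_0=\lceil28nD/\gamma\rceil. \tag{12}$$

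Example 1 shows that neither the order $1/N$ in (11) nor the linear dependence of the exponent on $\gamma$ in (12) can be improved.

### 5.1 Proof of Theorem 4

Since $p_j\le p_*$ and $q_j\ge q_*$, every $\psi_j$ maps $[q_*,p_*]$ into itself. The Picard iterates of (2) therefore preserve the cube, which proves invariance.

Choose $m$ with $q_m=q_*$. Since $y_m\ge q_*$ from time $s$ on, we have $\psi_m(y_m)=q_m\ge\psi_m(x_m)$. For every other $j$,

$$(\psi_j(x_j)-\psi_j(y_j))^+\le(x_j-y_j)^+.$$

Applying (3) with $\varphi(z)=z^+$ gives

$$(x(t)-y(t))^+\le\Phi_{V\setminus\{m\}}(t,s)\,(x(s)-y(s))^+.$$

A node with $p_m=p_*$ gives the corresponding bound for the negative part. This proves the estimate.

For optimality, let $m$ attain the maximum in $h(t,s)$. Take $\mathcal I_m=\{0\}$ and $\mathcal I_j=[\epsilon,1]$ for $j\ne m$, where $0<\epsilon<1$. Let $x(s)=\mathbf1$ and $y(s)=0$. Then $y(t)\le\epsilon\mathbf1$. Also $x_j\le1$ from time $s$ on, so $\psi_j(x_j)\ge x_j$ for $j\ne m$. Hence $x(t)\ge\Phi_{V\setminus\{m\}}(t,s)\mathbf1$, and $\|x(t)-y(t)\|\ge h(t,s)-\epsilon$. Let $\epsilon\to0$. $\square$

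### 5.2 Proof of Theorem 5

We first prove that, for $0<M\le D$,

$$
\|x(s)-y(s)\|\le M\ \text{ and }\ N\ge\frac{28nD}{\gamma+M}
\quad\Longrightarrow\quad\|x(t)-y(t)\|\le\tfrac34M. \tag{13}
$$

Fix $i$ and work under $\mathbb P_{i,t}$.

**Step 1. Transmitted values along the walk.** Let $v_1>\dots>v_\nu$ be the arrival times in $[s,t)$, and let $j_m=X_{v_m}$. Define

$$
\xi_0=x_i(t),\qquad \xi_m=\psi_{j_m}(x[v_m])\quad(1\le m\le\nu),\qquad \xi_m=x[s]\quad(m>\nu).
$$

Define $\eta_m$ in the same way from $y$. Let $\mathcal G_m$ record the first $m$ arrivals in $[s,t)$, including whether they exist. By (2) and the strong Markov property, $\mathbb E(\xi_{m+1}\mid\mathcal G_m)$ equals $x[v_m]$ if $1\le m\le\nu$, and equals $\xi_m$ otherwise. The same holds for $\eta$ and $y$.

Put $Z_m=|\xi_m-\eta_m|\in[0,M]$. Let $\ell_m=|x[v_m]-y[v_m]|-Z_m\ge0$ for $1\le m\le\nu$, and let $\ell_m=0$ otherwise. Jensen's inequality gives

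$$\mathbb E(Z_{m+1}\mid\mathcal G_m)\ge Z_m+\ell_m,\qquad\text{so}\qquad \mathbb E\sum_m\ell_m\le M.$$

Let $\tau$ be the first $m\in\{1,\dots,\nu\}$ with $Z_m\le M/2$, or $\infty$ if there is none. Put $\theta=\mathbb P(\tau=\infty)$. Optional stopping yields

$$|x_i(t)-y_i(t)|=Z_0\le\tfrac12M(1+\theta). \tag{14}$$

It remains to show that $\theta\le1/2$.

**Step 2. The midpoint makes few crossings.** Let $H_m=(\xi_{m\wedge\tau}+\eta_{m\wedge\tau})/2$. Its values lie in an interval of length $D$. The scalar case of Lemma 3 gives

$$|\mathbb E(H_{m+1}-H_m\mid\mathcal G_m)|\le\ell_m/2.$$

We use Doob's upcrossing argument. Let $U_L$ count the upcrossings of a band of width $w$ by $H_0,\dots,H_L$. Let $\chi_m\in\{0,1\}$ be the $\mathcal G_m$-measurable indicator that an upcrossing is in progress at step $m$. An unfinished upcrossing loses at most $D$, so

$$wU_L\le D+\sum_{m<L}\chi_m(H_{m+1}-H_m).$$

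Thus $w\,\mathbb EU_L\le D+M/2\le3D/2$ for every $L$. The same bound holds for downcrossings.

Let $\Gamma$ be the total number of crossings, in both directions, of the $n$ bands

$$[\,q_j-M/4,\ q_j+\gamma+M/4\,],\qquad j\in V.$$

Each band has width at least $(\gamma+M)/2$. Hence $\mathbb E\Gamma\le6nD/(\gamma+M)$.

**Step 3. Conflicts force crossings.** If $1\le m\le\nu$ and $m<\tau$, then $\xi_m$ and $\eta_m$ are points of $\mathcal I_{j_m}$ more than $M/2$ apart. So this interval has positive length, and

$$p_{j_m}+M/4<H_m<q_{j_m}-M/4. \tag{15}$$

Call the walk *alive at time $u$* if $\tau=\infty$ or $v_\tau<u$. This event belongs to $\mathcal F_u$ and has probability at least $\theta$. Let $Q$ count those of the $N$ windows $[u,u']$ for which the walk is alive at $u'$ and the event in Definition 2 occurs. The Markov property gives $\mathbb EQ\ge N\theta/2$.

In all but at most one of the counted windows, every arrival has index less than $\tau$. In such a window the walk meets two intervals of positive length with $q_j\le p_l$, and hence with $q_j+\gamma\le p_l$. By (15), $H$ crosses the $j$th band within that window. Different windows use disjoint ranges of indices, so $Q\le1+\Gamma$. Since $\gamma+M\le2D\le nD$,

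$$\frac{N\theta}{2}\le1+\frac{6nD}{\gamma+M}\le\frac{7nD}{\gamma+M}.$$

Therefore $\theta\le1/2$, and (14) proves (13).

**Step 4. Iteration.** The states remain in the same interval of length $D$, so (13) can be applied repeatedly. Taking $M$ to be the current distance, as long as it is positive, gives (12).

For (11), put $M_l=(3/4)^lD$ and $\epsilon=116nD/N$. Improving the bound on the distance from $M_l$ to $M_{l+1}$ takes at most $\lceil28nD/M_l\rceil\le29nD/M_l$ windows. Since

$$\sum_{l\ge0:\,M_l>\epsilon}\frac{29nD}{M_l}\le\frac{116nD}{\epsilon}=N,$$

the distance is at most $\epsilon$ by time $t$. $\square$

## 6 Arbitrary Intersection in Discrete Time

Let $a_{ij}(t)\ge0$, $a_{ii}(t)=0$ and $a_i(t)\le1$ for $t=0,1,\dots$, and consider

$$
x_i(t+1)=(1-a_i(t))\,x_i(t)+\sum_ja_{ij}(t)\,\psi_j(x_j(t)). \tag{16}
$$

This includes the iteration of [1] and allows zero self-weights. A solution of (16) need not extend backward, so solutions are now allowed to start at any time. Define $\Phi_S$ by replacing the derivative in (4) with a forward difference.

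**Theorem 6.** With these conventions, Theorems 1, 2, 4 and 5 hold for (16).

*Proof.* Given $X_{v+1}=i$, let the walk move to $X_v=j\ne i$ with probability $a_{ij}(v)$, and otherwise stay at $i$. A move counts as an arrival at time $v$.

Iterating (16) gives (2), with the integral replaced by a sum over $s\le v<t$ and the two exponentials replaced by $\prod_{s\le u<t}(1-a_i(u))$ and $\prod_{v<u<t}(1-a_i(u))$. Its coefficients again form the law of the first arrival. With forward differences, (3) is Jensen's inequality. The matrices $\Phi_S$ are nonnegative, and (5) follows by expanding their product. The difference version of (6) says that

$$
\mathbb E\big(f[u]+g[u]\,\mathbf1_{\{X_u\ne X_{u+1}\}}\mid\mathcal F_{u+1}\big)\ge f[u+1],
$$

so (7) is a submartingale.

The proofs of Lemmas 1 and 2 and of the four theorems use the dynamics only through these facts, and they never invert a transition matrix. They therefore apply, with time $0$ in Lemma 2 replaced by a time at which the solutions under consideration are all defined. $\square$

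## 7 Examples

**Example 1 (sharpness of Theorem 5).** For $0\le\gamma\le1/2$, take

$$\mathcal I_1=[-1,-\gamma/2],\quad\mathcal I_2=[\gamma/2,1],\quad\mathcal I_3=\{-1\},\quad\mathcal I_4=\{1\}.$$

Let the weights be symmetric, with $a_{12}=a_{34}=1$, $a_{13}=a_{24}=\epsilon(t)$, and no other links. Any two of the intervals share at most one point, and the walk jumps at rate at least one. In two time units it makes at least two jumps with probability at least $1-3e^{-2}>1/2$. Every time interval of length two is thus a conflict window.

Agents 3 and 4 transmit constants, so the equations for agents 1 and 2 form a closed system. For $\gamma=0$ and $\epsilon(t)=1/(1+t)$, substitution shows that

$$(x_1,x_2)=(0,\epsilon(t)),\qquad (y_1,y_2)=(-\epsilon(t),0)$$

are solutions. After $N$ windows their distance is $1/(1+2N)$.

For $\gamma>0$ and $\epsilon\equiv2\gamma$, the functions

$$(x_1,x_2)=\frac{\gamma}{1+\gamma}(-1,1)+\mu e^{-2\gamma t}(1,1),\qquad|\mu|\le\gamma/6,$$

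are solutions. Their differences shrink by exactly the factor $e^{-4\gamma N}$ over $N$ windows.

**Example 2 (reciprocal networks).** The *persistent graph* consists of the edges with $\int_0^\infty a_{ij}=\infty$. Suppose that it is strongly connected. Suppose also that the weights are bounded and cut-balanced, meaning that the total weights in the two directions across any cut are always within a fixed factor of each other. Let $L(t)$ be the Laplacian.

Under these assumptions, [6, Theorem 11 in the arXiv version] states that every bounded solution of $\dot f\le-Lf$ converges to a consensus and that $\dot f+Lf$ is integrable. Applied to the columns of $\Phi$, this gives $r=1$. Applied to $f=\Phi_{V\setminus\{m\}}(\cdot,s)\mathbf1$, it shows that every $a_{im}f_m$ is integrable. Some $a_{im}$ is not integrable, so the consensus value is zero.

Hence $h(t,s)\to0$, and $R_1=V$ by (10). The network reaches interval consensus if $\mathcal J\ne\emptyset$ and forgets its initial state if $\mathcal J=\emptyset$, however long the pauses between interactions.

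**Example 3 (persistent strong connectivity alone is not enough).** Let $n=3$, and divide time into blocks $m=1,2,\dots$. Block $m$ has three successive phases, of lengths $1$, $m$ and $1$. The only nonzero weights are $a_{23}=a_{31}=1$ in the first phase, $a_{21}=1$ in the second, and $a_{12}=1$ in the third. The persistent graph is strongly connected.

To arrive at node 3 during block $m$, the backward walk must stay at node 2 throughout the second phase. This has probability at most $e^{-m}$. By the Borel–Cantelli lemma, $3\notin R_k$ for every $k$.

Take $\mathcal I_1=\mathcal I_2=[0,1]$ and $\mathcal I_3=[2,3]$. Then $\mathcal J=\emptyset$, but every $\mathcal J_k$ contains $[0,1]$. By Theorem 2, the network does not forget its initial state.

**Example 4 (strict convexity cannot be dropped).** Let $n=d=2$ and $a_{12}=a_{21}=1$. Take the squares $\mathcal I_1=[0,1]^2$ and $\mathcal I_2=[2,3]\times[0,1]$. Then $K=\emptyset$, yet $x_1=(2,\lambda)$, $x_2=(1,\lambda)$ is an equilibrium for every $\lambda\in[0,1]$. So Theorem 1(ii) fails for general convex sets.

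## 8 Conclusion

For locally integrable weights and compact strictly convex constraints, the network remembers exactly one point for each source whose constraints are compatible. Agreement on a feasible value, uniqueness of the equilibrium under conflict, and convergence to a periodic solution under periodic weights all follow from this description.

Two quantitative questions remain open here: the optimal dependence on $n$ in Theorem 5, and rates of forgetting for $d\ge2$.
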